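# RIGIDITY OF COX, ADDITIVE AND LOG-LINEAR MODELS ALONG THE INDICES OF A CONTINUOUS FUNCTIONAL COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A response $Y$ and a Hilbertian covariate $X$ have one conditional hazard function for each index $\theta$. We ask along how many indices a classical model can be exact. Suppose that $Y$ has a conditional density given $X$ and that no projection $\langle X,\theta\rangle$, $\theta\ne0$, has an atom. Then the additive hazards model holds, with a nonzero effect, along at most six directions of any plane. If $\|X\|$ also has an exponential moment, the Cox model holds, with a nonzero effect, along only finitely many. We then classify the laws whose conditional density is log-linear, with an atomless coefficient, along an open set of indices. There are exactly two types: Gaussian shifts, and a family built from Lévy's stochastic area.*

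**Keywords:** *conditional hazard; single index model; collapsibility; variance function; Lévy area.*

**Mathematics subject classification:** *62E10; 62N99; 62R10.*

## 1. INTRODUCTION

The functional single index model was studied for regression in [1] and for the conditional density in [2]. Omari, Merouan and Mechab [3] estimate the hazard function of $Y$ given $\langle X,\theta\rangle$, uniformly over a set of indices $\theta$. Their target is a whole family of hazard functions, all derived from one law. This raises a question about the target itself: can all its members follow the Cox model [4], or Aalen's additive model [5]?

For linear regression the answer is classical: elliptical laws have linear regressions along every index, and this property characterizes them [6]. For hazards, the results we know compare a model with submodels obtained by omitting covariates. Omission usually destroys the Cox model [7, 8], although Hougaard's positive stable frailties preserve it [9]. In [10], uniqueness of the correct Cox model is adopted as a simplifying assumption. The additive model survives the omission of independent covariates [5]. Formally it also survives every projection of Gaussian covariates, but the hazard then takes negative values.

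We bound the number of directions along which these models can hold. We assume no independence between coordinates and no model for the hazard given the full covariate. The assumptions are a conditional density, atomless projections and, for the Cox model, one exponential moment. It suffices to impose the models on an arbitrarily short time interval.

We also treat log-linear conditional densities, for which the laws of $\langle X,\theta\rangle$ given $Y$ belong to one natural exponential family. These can hold along every index, and besides the Gaussian solution there is an unexpected second one. The closest earlier work is [11], which classifies the multivariate natural exponential families whose coordinate marginals are again such families. Here all directions are constrained, but the joint laws need not form an exponential family. To our knowledge, the bounds and the classification are new.

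Our proofs use Morris's theorem on quadratic variance functions [12] and Lévy's area formula [13, 14]. We also use Rényi's idea [15] of recovering a planar law from infinitely many projections. The stability of gamma frailties among survivors, which appears in Lemma 2, is well known [16].

Section 2 defines the models and Section 3 gives the assumptions. The results are in Section 4, concluding remarks in Section 5, and the proofs in the appendix.

## 2. SINGLE INDEX MODEL

Let $Y$ be real and let $X$ take values in a separable real Hilbert space $\mathcal H$ of dimension at least two. Write $f_\theta(y|u)$ and $S_\theta(y|u)$ for the density and survival function of $Y$ given $\langle X,\theta\rangle=u$. The conditional hazard is
$$h_\theta(y|u)=\frac{f_\theta(y|u)}{S_\theta(y|u)} .$$
At $u=\langle x,\theta\rangle$ this is the function $h_\theta^x(y)$ of [3]. An equation $h_\theta=r$ means $f_\theta=rS_\theta$ almost everywhere for the product of Lebesgue measure and the law of $\langle X,\theta\rangle$. A *direction* is a one-dimensional linear subspace, and a *plane* is a two-dimensional one.

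Fix a bounded interval $T=(y_0,y_1)$ with $\mathbb P(Y>y_0)>0$. We call $\theta\neq0$:

* a *Cox index* if $h_\theta(y|u)=\lambda(y)e^{bu}$ on $T$, where $b\ne0$ and $\lambda$ is integrable and not a.e. zero;
* an *additive index* if $h_\theta(y|u)=\lambda(y)+b(y)u$ on $T$, where $\lambda$ and $b$ are integrable and $b$ is not a.e. zero;
* a *log-linear index* if $f_\theta(y|u)=A(y)C(u)e^{b(y)u}$ for $y\in\mathbb R$, where $b(Y)$ has no atom.

All these functions and coefficients may depend on $\theta$, and each property depends only on the direction of $\theta$. The third form includes the proportional likelihood ratio model [17].

We now describe two types of laws. Let $G$ be a centred Gaussian element of $\mathcal H$, put $R(\theta)=\operatorname{Var}\langle G,\theta\rangle$, and let $a:\mathbb R\to\mathcal H$ be measurable. For $k>0$, let $Z$ be a squared Bessel process of dimension $2k$ started at $0$, and put $W=Z_1/2$ and $I=\int_0^1Z_t\,dt$. Take $Y,G,Z$ independent and $x_0\in\mathcal H$. The *Gaussian type* is
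$$X=a(Y)+G, \tag{1}$$
and the *Lévy type* is
$$X=x_0+W\,a(Y)+\sqrt I\,G. \tag{2}$$
For $k=1$ and an independent standard normal $N$, the pair $(2W,\sqrt I N)$ has the law of the squared radius and twice the stochastic area of a planar Brownian motion at time 1.

## 3. ASSUMPTIONS

(H1) $Y$ has a conditional Lebesgue density given $X$.

(H2) For every $\theta\ne0$, the law of $\langle X,\theta\rangle$ has no atom.

(H3) $\mathbb E\,e^{\delta\|X\|}<\infty$ for some $\delta>0$.

*Comments on assumptions:* (H1) makes the conditional hazards well defined. (H2) excludes in particular a covariate carried by a line, for which nearly all indices are equivalent. (H3) is used only in Theorem 1 and Corollary 1. It holds for bounded and for Gaussian curves, and it allows relative risks with infinite mean, as in [9]. The results concern the law of one pair $(X,Y)$, so they apply equally to independent and to mixing samples.

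## 4. MAIN RESULTS

**Theorem 1.** *Under (H1)–(H3), every plane contains only finitely many directions of Cox indices.*

**Theorem 2.** *Under (H1) and (H2), every plane contains at most six directions of additive indices.*

**Theorem 3.** *Assume (H1) and (H2). If the set of log-linear indices has nonempty interior, then the law of $(X,Y)$ is of type (1) or (2).*

*Conversely, let $(X,Y)$ be of either type, let $Y$ have a density, and let $\omega=\sqrt{R(\theta)}>0$. Then $f_\theta(y|u)=A(y)C(u)e^{b(y)u}$, where*
$$b(y)=\frac{\langle a(y),\theta\rangle}{\omega^2}\ \text{ for (1)},\qquad b(y)=\frac1\omega\arctan\frac{\langle a(y),\theta\rangle}{\omega}\ \text{ for (2)}.$$

Both types occur under the hypotheses, in every dimension. Indeed, take $G$ with injective covariance and $a(y)=ya_0$, with $a_0\neq0$ in the Cameron–Martin space of $G$.

The proofs rest on the three lemmas below. For a law $\mu$, let $\mu^\theta$ be its image under $x\mapsto\langle x,\theta\rangle$. The *tilt by $b$* of a law $\pi$ on $\mathbb R$ is the probability proportional to $e^{bu}\pi(du)$. We call a law *regular* if its moment generating function is finite near $0$. The *variance function* of a nondegenerate regular law on $\mathbb R$ expresses the variance of its regular tilts in terms of their mean. It is real analytic on an open interval.

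**Lemma 1.** *Let $\nu\ll\mu$ be regular laws on $\mathbb R^2$ with atomless projections. Suppose that $\nu^\theta$ is a tilt of $\mu^\theta$ for infinitely many unit vectors $\theta$. Then this holds for every unit vector, and the tilting parameter is real analytic on the circle.*

**Lemma 2.** *Let $U$ have a nondegenerate regular law. For $y\ge0$ put*
$$\mathcal L(t)=\mathbb E\exp(-te^U),\qquad \Lambda(y)=\mathcal L^{-1}(e^{-y}),\qquad \pi_y(du)=e^{y-\Lambda(y)e^u}\,\mathbb P(U\in du).$$
*Suppose that on some interval $[0,\tau]$, $\tau>0$, every moment of $\pi_y$ is a polynomial in $y$ and the mean is affine. Then the mean has slope $-1/k$ for some $k>0$, and $e^U$ has a gamma law of shape $k$.*

**Lemma 3.** *Let $\mathcal M$ be a family of regular laws on $\mathbb R^2$, with positive definite covariances and uncountably many distinct means. Let $\mathcal D$ be a set of at least seven pairwise non-proportional vectors. Suppose that for each $\theta\in\mathcal D$ the laws $\mu^\theta$, $\mu\in\mathcal M$, are tilts of one another, with variance function $V_\theta$. Then there are a vector $m_0$, a positive definite quadratic form $Q$, a linear form $L$ and a constant $c$ such that*
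$$V_\theta(\langle m_0,\theta\rangle+z)=Q(\theta)+L(\theta)z+cz^2 \tag{3}$$
*on the domain of $V_\theta$, for all $\theta\in\mathcal D$ with at most one exception.*

**Corollary 1.** *Assume (H1)–(H3), and let $\theta_0$ be a Cox or an additive index. In every plane containing $\theta_0$, both models fail along all but finitely many directions, even when a zero effect is allowed.*

**Corollary 2.** *In the first part of Theorem 3, suppose also that $Y$ and $X$ are conditionally independent given $\langle X,\theta_0\rangle$, for some log-linear index $\theta_0$. Then the law is of Gaussian type.*

For bounded covariates, an elementary argument covers unknown monotone links, provided that the model is imposed at all times and along all indices.

**Proposition 1.** *Assume (H1) and (H2), and let $X$ be bounded. Suppose that for every $\theta\ne0$,*
$$S_\theta(y|u)=\exp\{-\Lambda_\theta(y)g_\theta(u)\}\quad\text{whenever }\mathbb P(Y>y)>0,$$
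*where $g_\theta>0$ is strictly monotone or constant. Then $X$ and $Y$ are independent.*

**Examples.** (a) Three directions can occur in Theorems 1 and 2. Let $e^{X_1},e^{X_2}$ be independent positive stable variables of index $\alpha<1$, and let the hazard be $e^{X_1+X_2}$. Then $\mathbb P(Y>y|X_i)=\exp(-y^\alpha e^{\alpha X_i})$, so $(1,0)$, $(0,1)$ and $(1,1)$ are Cox indices [9]. They are additive indices when $X_1,X_2$ are independent exponential variables and the hazard is $X_1+X_2$.

(b) Proportional hazards with a non-monotone link can hold along every index. In the spirit of conditional specification [18], let $(U,Y)$ have density proportional to $e^{-y(1+u^2)}$ on $[-1,1]\times(0,\infty)$. Given $Y$, the law of $U$ is a mixture of uniform laws on intervals $[-r,r]$. Let $X\in\mathbb R^3$ follow the same mixture of uniform laws on the spheres of radius $r$. By Archimedes' theorem, $h_\theta(y|u)=1+u^2$ for every unit $\theta$. So monotonicity is needed in Proposition 1.

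(c) Theorem 3 fails if $b(Y)$ may be two-valued. Let $Y$ be uniform on $(-1,1)$ and, given $Y$, let $X$ have density proportional to $e^{\operatorname{sign}(Y)x_1}$ on the unit disc. Reflection in the line $\mathbb R\theta$ shows that $f_\theta$ has the log-linear form for every $\theta$.

## 5. CONCLUSION

Under (H1)–(H3), a Cox or additive model with a nonzero effect at one index is misspecified along all but finitely many directions of any plane through that index. This supports the nonparametric treatment in [3] when the index ranges over a convex set. The log-linear model can hold along all indices, and Theorem 3 lists the laws that achieve this with an atomless coefficient.

We do not know whether six is the best constant in Theorem 2, or whether Theorem 1 holds with a universal bound or without (H3). Cox models with time-varying coefficients are not covered.

## 6. APPENDIX

Let $\nu_y$ be the law of $X$ given $Y=y$, and $\mu_y$ its law given $Y>y$. Both are absolutely continuous with respect to the law of $X$, the first by (H1) and for almost every $y$. By (H2) their projections are atomless. A *form* is a homogeneous polynomial. A form of degree $d$ on a plane that vanishes along $d+1$ directions is zero.

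We use two published results.

*Morris's theorem* [12]. A law whose variance function is a polynomial of degree at most two is, up to an affine map, normal, Poisson, binomial, negative binomial, gamma or generalized hyperbolic secant (possibly tilted). Hence, if the law is atomless, either it is normal and $V$ is constant, or $V(z)=c(z-z_0)^2+d$ with $c>0$ and $d\ge0$. If its support is also bounded on one side, it is gamma, so $c>0$ and $d=0$.

*Lévy's formula* [13, 14]. For real $\alpha$ and $\omega$,
$$\mathbb E\exp\left(i\alpha W-\tfrac12\omega^2I\right)=\left(\cosh\omega-i\alpha\frac{\sinh\omega}{\omega}\right)^{-k}. \tag{4}$$

**Proof of Lemma 1.** Let $M,N$ be the moment generating functions of $\mu,\nu$. Let $\mathcal Z$ be the set of unit vectors for which $\nu^\theta$ is a tilt of $\mu^\theta$, and let $b(\theta)$ be the parameter, which is unique.

We first show that $\mathcal Z$ is closed and that $b$ is continuous on it. Let $\theta_n\to\theta$ with $\theta_n\in\mathcal Z$, and put $b_n=b(\theta_n)$. Choose $u_1<u_2$ such that $\nu^\theta$ charges both $(-\infty,u_1)$ and $(u_2,\infty)$. Then $\mu^\theta$ charges $(u_2,\infty)$ too. If $b_n\to+\infty$ along a subsequence, then
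$$\nu^{\theta_n}(-\infty,u_1)\le \frac{e^{-b_n(u_2-u_1)}}{\mu^{\theta_n}(u_2,\infty)}\longrightarrow0,$$
contradicting weak convergence. The limit $-\infty$ is excluded in the same way. Along a subsequence with $b_n\to b$, pass to the limit in
$$M(b_n\theta_n)\int\varphi\,d\nu^{\theta_n}=\int\varphi(u)e^{b_nu}\,d\mu^{\theta_n}(u),\qquad\varphi\in C_c(\mathbb R).$$
A choice of $\varphi\ge0$ with $\int\varphi\,d\nu^\theta>0$ shows that $M(b_n\theta_n)$ has a finite positive limit. Thus $\nu^\theta$ is the tilt of $\mu^\theta$ by $b$, which proves both claims.

Now let $\theta_*$ be an accumulation point of $\mathcal Z$, and put $b_*=b(\theta_*)$. We have
$$M((b_*+t)\theta_*)=M(b_*\theta_*)N(t\theta_*)<\infty$$
for small $|t|$. The set where $M$ is finite is convex and contains a neighbourhood of $0$, so it contains a neighbourhood of $b_*\theta_*$. Hence $K=\log M$ is analytic there.

For $\theta\in\mathcal Z$ near $\theta_*$, the number $b(\theta)$ solves
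$$\langle\nabla K(b\theta),\theta\rangle=\int\langle x,\theta\rangle\,d\nu(x).$$
The derivative of the left side in $b$ is a positive variance. The implicit function theorem gives an analytic solution $\tilde b$ on an arc around $\theta_*$, equal to $b$ on $\mathcal Z$. For all small $|t|$, the function
$$\theta\mapsto K((\tilde b(\theta)+t)\theta)-K(\tilde b(\theta)\theta)-\log N(t\theta)$$
is analytic on a fixed smaller arc, and its zeros accumulate at $\theta_*$. It therefore vanishes, and this arc lies in $\mathcal Z$. The set of accumulation points of $\mathcal Z$ is thus nonempty, closed and open, so it is the whole circle. ∎

**Proof of Lemma 2.** The function $\Lambda$ is analytic on $(0,\infty)$. It is increasing and convex, being the inverse of the increasing concave function $-\log\mathcal L$. The moments of $\pi_y$ are analytic in $y>0$, so they equal the given polynomials for all $y\ge0$. Let $U_y$ have law $\pi_y$. The derivative of its mean is $-\Lambda'(y)\operatorname{Cov}(U_y,e^{U_y})<0$, which defines $k>0$.

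Let $\xi$ be an independent standard exponential variable. Both $\xi e^{-U_y}$ and $\Lambda(y+\xi)-\Lambda(y)$ exceed $t\ge0$ with probability $e^y\mathcal L(\Lambda(y)+t)$. Therefore
$$D_y:=\log\{\Lambda(y+\xi)-\Lambda(y)\}-y/k\ \overset{d}{=}\ \log\xi-(U_y+y/k). \tag{5}$$
So the moments of $D_y$ are polynomials in $y$, and its mean is constant. Put $\rho(y)=\log\Lambda'(y)-y/k$. By convexity, for $y>0$,
$$\rho(y)+\log\xi\ \le\ D_y\ \le\ \rho(y+\xi)+\xi/k+\log\xi. \tag{6}$$

Taking expectations gives $\rho\le C$ and $\mathbb E\rho(y+\xi)\ge-C$ for some $C>0$. Hence $\mathbb E[\rho(y+\xi);\xi\le1]\ge-2C$. On $\{\xi\le1\}$, monotonicity of $\Lambda'$ gives $\rho(y+\xi)\le\rho(y+1)+1/k$. Thus $\rho$ is also bounded below on $(1,\infty)$.

By (6), each moment of $D_y$ is bounded on $(1,\infty)$. Being a polynomial, it is constant. By (5) and induction on the order, $U_y+y/k$ has the same moments as $U$. Since $U$ is regular, the two laws agree, that is,
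$$e^y\mathcal L(\Lambda(y)+t)=\mathcal L(e^{-y/k}t).$$
Taking $t=e^{y/k}\Lambda(r)$ gives $\Lambda(y+r)=\Lambda(y)+e^{y/k}\Lambda(r)$. Symmetry in $y$ and $r$ forces $\Lambda(y)=C_0(e^{y/k}-1)$ with $C_0>0$. Hence $\mathcal L(t)=(1+t/C_0)^{-k}$. ∎

**Proof of Lemma 3.** Let $E$ consist of those means that are condensation points of the set of means. It is uncountable and has no isolated point. For $m\in E$, choose a law in $\mathcal M$ with mean $m$. The $j$th cumulant $\kappa_j(m;\theta)$ of its projection is a form of degree $j$ in $\theta$. Write $Q=\kappa_2(m;\cdot)$.

Along a family of tilts with mean $z$, one has $\kappa_{j+1}=V\,d\kappa_j/dz$. So for $\theta\in\mathcal D$, with $V=V_\theta$ and its derivatives evaluated at $\langle m,\theta\rangle$,
$$\begin{gathered}\kappa_2=V,\qquad\kappa_3=VV',\qquad\kappa_4=VV'^2+V^2V'',\\ \kappa_5=VV'^3+4V^2V'V''+V^3V'''.\end{gathered} \tag{7}$$

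We claim that for $r=0,1,2,3$ and every $m\in E$, the function $\theta\mapsto V_\theta^{(r)}(\langle m,\theta\rangle)$ agrees on $\mathcal D$ with a form $A_r(m;\cdot)$ of degree $2-r$. A form of degree $-1$ means zero. For $r=0$, take $A_0=Q$.

Suppose that the claim holds up to some $r\le2$, and fix $m\in E$. Choose $m_n\to m$ in $E\setminus\{m\}$ such that $(m_n-m)/\|m_n-m\|$ tends to a unit vector $v$, and put $\ell=\langle v,\cdot\rangle$. The forms
$$\frac{A_r(m_n;\cdot)-A_r(m;\cdot)}{\|m_n-m\|}$$
converge on $\mathcal D$ to $\ell V^{(r+1)}$. They lie in a finite-dimensional space, so $\ell V^{(r+1)}$ agrees on $\mathcal D$ with a form $B$ of degree $2-r$.

By (7), we also have $Q^{r+1}V^{(r+1)}=C_r$ on $\mathcal D$, where $C_r$ is the form of degree $r+3$ given by
$$C_0=\kappa_3,\qquad C_1=\kappa_4-QA_1^2,\qquad C_2=\kappa_5-QA_1^3-4Q^2A_1A_2 .$$
Hence $Q^{r+1}B=\ell C_r$ on $\mathcal D$. Both sides have degree $r+4\le6$ and agree along seven directions, so they are identical. Since $Q$ is positive definite, $B$ vanishes on the kernel of $\ell$. Thus $B=\ell A_{r+1}$ for a form $A_{r+1}$ of degree $1-r$. It follows that $C_r=Q^{r+1}A_{r+1}$, and so $V^{(r+1)}=A_{r+1}$ on $\mathcal D$. This proves the claim.

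For $r=3$, the claim says that $V_\theta'''$ vanishes on $\{\langle m,\theta\rangle:m\in E\}$. This set is countable for at most one $\theta\in\mathcal D$, since $E$ is uncountable. For every other $\theta$, analyticity gives $V_\theta'''\equiv0$. Taylor's formula at any $m_0\in E$ now gives (3), with $L=A_1$ and $c=A_2/2$. ∎

**Proof of Theorem 1.** Suppose that a plane contains infinitely many Cox directions.

*Step 1: normalization.* Replace $X$ by its orthogonal projection on the plane, and condition on $Y>y_0$. Then replace $Y$ by $-\log S(Y)$, where $S$ is its survival function. These operations preserve (H1)–(H3), and $Y$ is now standard exponential.

For a Cox index with coefficient $b$, put $U=b\langle X,\theta\rangle$. Before the time change we had $S(y)=\mathcal L(\int_{y_0}^y\lambda)$ on $T$, in the notation of Lemma 2. After it,
$$\mathbb P(Y>y\,|\,U)=\exp\{-\Lambda(y)e^U\},\qquad0\le y\le\tau, \tag{8}$$
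where $\tau=-\log S(y_1)\in(0,\infty)$. So we may take $T=(0,\tau)$.

*Step 2: all directions.* Fix a countably infinite set of Cox directions. For almost every $y\in T$, the laws $\nu_y$ and $\mu_y$ are regular and $\nu_y\ll\mu_y$. Moreover, along each of these directions, $\nu_y^\theta$ is the tilt of $\mu_y^\theta$ by the Cox coefficient.

For each such $y$, Lemma 1 gives an analytic tilting parameter on the circle. These functions agree at infinitely many points, so they all equal one function $b\not\equiv0$. Extend it by $b(t\theta)=b(\theta)/t$ for $t>0$.

Every $\theta$ with $b(\theta)\ne0$ is now a Cox index, with $1/\lambda(y)=\int e^{b(\theta)u}d\mu_y^\theta(u)$. This $\lambda$ is bounded on $T$ by Jensen's inequality. By analyticity, $b$ has finitely many zeros on the circle. It has at least one, because $b(-\theta)=-b(\theta)$.

*Step 3: polynomial moments.* Choose orthonormal coordinates in which $b$ vanishes at $(0,1)$. Put
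$$\beta(\varepsilon)=b((\varepsilon,1)),\qquad P_j(y,\varepsilon)=\mathbb E[(\varepsilon X_1+X_2)^j\,|\,Y>y].$$
Since $e^{-y}\mu_y=\int_y^\infty e^{-r}\nu_r\,dr$, Step 2 gives, for small $\varepsilon$ and $0\le y\le\tau$,
$$P_j(y,\varepsilon)=P_j(0,\varepsilon)+\int_0^y\Phi_j(r,\varepsilon)\,dr,\qquad
\Phi_j=P_j-\frac{\sum_{l\ge0}\beta^lP_{j+l}/l!}{\sum_{l\ge0}\beta^lP_l/l!}. \tag{9}$$
By (H3) and $\mu_y\le e^\tau\mu_0$, the function $\Phi_j$ is holomorphic in $\varepsilon$ on a disc around $0$, and bounded there uniformly in $y\in[0,\tau]$. We may therefore compare Taylor coefficients in (9).

As a series in $\beta$, the function $\Phi_j$ has no constant term, and its coefficients are polynomials in the $P_i$. Also $\beta(0)=0$. Hence the coefficient of $\varepsilon^n$ in $\Phi_j$ is a polynomial in finitely many coefficients of the $P_i$ of order less than $n$. By induction on $n$, every coefficient of every $P_j$ is a polynomial in $y$, and those of order zero are constant. Thus all mixed moments of $\mu_y$ are polynomials on $[0,\tau]$.

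The coefficient of $\varepsilon$ in $\Phi_1$ is $-\beta'(0)\operatorname{Var}(X_2\,|\,Y>y)$, which is constant. So for some vector $v$,
$$\mathbb E[X\,|\,Y>y]=\mathbb EX-yv,\qquad0\le y\le\tau.$$

*Step 4: contradiction.* Let $b(\theta)\ne0$. By (8) and Step 3, Lemma 2 applies to $U=b(\theta)\langle X,\theta\rangle$. Hence $e^U$ is gamma with shape $k$, where $1/k=b(\theta)\langle v,\theta\rangle$. In particular $v\ne0$.

Take $\theta_t=\theta'+t\theta''$ with $\langle v,\theta'\rangle=1$, $\langle v,\theta''\rangle=0$ and $\theta''\ne0$. For large $t$ we have $b(\theta_t)\neq0$ and $\langle X,\theta_t\rangle=kU$, with $k=k(t)$. In terms of the digamma function $\psi$, the second and third cumulants of $\langle X,\theta_t\rangle$ are
$$\kappa_2(t)=k^2\psi'(k),\qquad\kappa_3(t)=k^3\psi''(k).$$
Both are polynomials in $t$, and $\kappa_2(t)\to\infty$ by (H2). Since $k^2\psi'(k)\le k+1$, we get $k(t)\to\infty$. The standard expansions give
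$$\kappa_2=k+\frac12+\frac1{6k}+O(k^{-3}),\qquad\kappa_3=-k-1-\frac1{2k}+O(k^{-3}).$$
Therefore
$$\kappa_2(t)+\kappa_3(t)+\frac12=-\frac1{3k(t)}+O(k(t)^{-3}).$$
The left side is a polynomial that tends to zero, so it vanishes identically. The right side is nonzero for large $t$, a contradiction. ∎

**Proof of Theorem 2.** Suppose that $\theta_1,\dots,\theta_7$ are pairwise non-proportional additive indices in a plane, and project $X$ on that plane. For $y\in T$, the law $\mu_y^{\theta_i}$ is the tilt of $\mu_{y_0}^{\theta_i}$ by $-B_i(y)$, where $B_i(y)=\int_{y_0}^yb_i$.

The hazard is nonnegative and $b_i$ is not a.e. zero, so the support of $\mu_{y_0}^{\theta_i}$ is bounded on one side. Changing the sign of $\theta_i$ if necessary, assume that it is bounded below. If it is also bounded above, put $t_i=y_0$. Otherwise $b_i\ge0$ a.e., and we let $t_i<y_1$ be the last zero of $B_i$. In both cases, $B_i$ is continuous and nonconstant on $(t_i,y_1)$, and $\mu_y^{\theta_i}$ is regular there.

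The laws $\mu_y$ with $\max_it_i<y<y_1$ therefore satisfy the hypotheses of Lemma 3, and (3) holds along at least six directions. Those projections are atomless and bounded below, so Morris's theorem gives $c>0$ and $L^2=4cQ$ along them. The last identity then holds on the whole plane. This is impossible, because $Q$ is positive definite and $L$ has a nontrivial kernel. ∎

**Proof of Theorem 3.** *The converse.* For type (1), normal laws with the same variance are tilts of one another, and Bayes' formula gives the assertion. For type (2), formula (4) gives
$$\int e^{i\langle x,\theta\rangle}d\nu_y(x)=e^{i\langle x_0,\theta\rangle}\left(\cosh\omega-i\langle a(y),\theta\rangle\frac{\sinh\omega}\omega\right)^{-k},\qquad\omega^2=R(\theta). \tag{10}$$
By analytic continuation, (10) is equivalent to
$$\int e^{t\langle x-x_0,\theta\rangle}d\nu_y(x)=\left(\cos t\omega-\langle a(y),\theta\rangle\frac{\sin t\omega}\omega\right)^{-k}\quad\text{for small }|t|. \tag{11}$$
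With $\phi=\arctan(\langle a(y),\theta\rangle/\omega)$, the right side of (11) is $\{\cos\phi/\cos(t\omega+\phi)\}^k$. So $\nu_y^\theta$ is the tilt by $\phi/\omega$ of the law obtained for $a=0$. Bayes' formula gives
$$f_\theta(y|u)\ \propto\ p(y)\,(\cos\phi)^k\,e^{\phi\,(u-\langle x_0,\theta\rangle)/\omega},$$
where $p$ is the density of $Y$. This is the stated form.

*The direct part, in a plane.* Let $\mathcal O$ be the interior of the set of log-linear indices, a nonempty open cone. For $\theta\in\mathcal O$ and almost every $y$, the law $\nu_y^\theta$ is proportional to $e^{b(y)u}$ times a fixed measure. Since $b(Y)$ is atomless, it lies almost surely in the interior of the interval of admissible parameters. So $\nu_y^\theta$ is regular, and its mean is a strictly increasing function of $b(y)$.

Project $X$ on a plane that meets $\mathcal O$, and choose a countably infinite set of directions of $\mathcal O$ in that plane. After removing a null set of values of $y$, Lemma 3 applies to the laws $\nu_y$. By Morris's theorem, either $c=0$ and $L=0$, or $c=1/k$ with $k>0$. Complete the square in the second case. Along infinitely many directions we obtain, respectively,
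$$V_\theta(z)=R(\theta)\qquad\text{or}\qquad V_\theta(z)=kR(\theta)+\frac{(z-\langle x_0,\theta\rangle)^2}k, \tag{12}$$
with a quadratic form $R$ and a vector $x_0$ of the plane.

The cumulant generating function $K$ of $\nu_y^\theta$ is the unique local solution of
$$K''=V_\theta(K'),\qquad K(0)=0,\qquad K'(0)=\langle m(y),\theta\rangle,$$
where $m(y)$ is the mean of $\nu_y$. In the first case the solution is Gaussian. In the second it is given by (11), with $a(y)=(m(y)-x_0)/k$. Indeed, the bracket $g(t)$ in (11) satisfies $g''=-Rg$, so $w=-g'/g$ satisfies $w'=R+w^2$. This is valid whatever the sign of $R(\theta)$, because the bracket is an entire function of $\omega^2$.

In both cases, the two sides of the resulting formula are analytic functions of $t\theta$ near the origin of the plane. They agree on infinitely many lines, so their Taylor series agree. Hence the formula, and with it (12), holds for every nonzero $\theta$ in the plane. By (H2) and Morris's theorem, $R\ge0$.

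*From planes to $\mathcal H$.* Fix $\theta_0\in\mathcal O$. Every $\theta\ne0$ lies in a plane with $\theta_0$. So almost all the laws $\nu_y^\theta$ have a common polynomial variance function $V_\theta$, whose coefficient of $z^2$ is that of $V_{\theta_0}$. Suppose that this coefficient is $1/k>0$, and write
$$V_\theta(z)=kR(\theta)+(z-\zeta(\theta))^2/k,\qquad R(0)=\zeta(0)=0.$$
On every plane meeting $\mathcal O$, the function $R$ is a nonnegative quadratic form and $\zeta$ is linear.

Fix $\theta,\theta'$. For each $t$, the number $R(\theta+t\theta'+n\theta_0)$ is a polynomial of degree at most two in $n$. For large $n$ we have $\theta+n\theta_0\in\mathcal O$, so it is also such a polynomial in $t$. Interpolating in $n$ shows that $R(\theta+t\theta')$ is a polynomial of degree at most two in $t$. Being homogeneous of degree two, $R$ is a quadratic form on $\mathcal H$. In the same way, $\zeta$ is linear.

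By (10) on planes, $|\mathbb Ee^{i\langle X,\theta\rangle}|\le(\cosh\sqrt{R(\theta)})^{-k}$. Choose $\eta>0$ with $3\eta<1-(\cosh1)^{-k}$, and $r$ with $\mathbb P(\|X\|>r)\le\eta$. The form $q(\theta)=\mathbb E[\langle X,\theta\rangle^2;\|X\|\le r]$ has finite trace, and
$$1-|\mathbb Ee^{i\langle X,\theta\rangle}|\le2\eta+q(\theta)/2 .$$
Thus $q(\theta)\le2\eta$ implies $R(\theta)<1$, and so $R\le q/(2\eta)$. Therefore $R$ is the covariance form of a Gaussian element $G$ of $\mathcal H$.

Let $\mathcal H_0$ be a countable dense $\mathbb Q$-linear subspace. For almost every $y$, formula (10) holds for all $\theta\in\mathcal H_0$, with $\zeta(\theta)$ in place of $\langle x_0,\theta\rangle$ and a $\mathbb Q$-linear function $a_y(\theta)$ in place of $\langle a(y),\theta\rangle$. Its modulus is at most $(1+a_y(\theta)^2)^{-k/2}$.

Characteristic functions are continuous, so $a_y(\theta)\to0$ as $\theta\to0$ in $\mathcal H_0$, and then $e^{i\zeta(\theta)}\to1$. Applying this to the multiples $s\theta$, $s\in\mathbb Q\cap[0,1]$, gives $\zeta(\theta)\to0$. Hence $a_y$ and $\zeta$ are represented on $\mathcal H_0$ by vectors $a(y)$ and $x_0$. The map $a$ is measurable, since $ka_y(\theta)+\zeta(\theta)$ is a conditional mean. By continuity (10) holds on $\mathcal H$, and the law is of type (2).

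If the coefficient of $z^2$ is zero, the same argument applies to the characteristic function $\exp\{ia_y(\theta)-R(\theta)/2\}$. One replaces $(\cosh 1)^{-k}$ by $e^{-1/2}$ and treats $a_y$ as $\zeta$ was treated. This gives type (1). ∎

**Proof of Corollary 1.** By Theorems 1 and 2, it remains to consider the directions along which $h_\theta$ does not depend on $u$ on $T$. Suppose that the plane contains infinitely many. For almost every $y\in T$ with $p(y)>0$, the planar projections of $\nu_y$ and $\mu_y$ agree along infinitely many directions. They have the same moments and are regular, so they are equal. Then $h_{\theta_0}$ does not depend on $u$ on $T$, a contradiction. ∎

**Proof of Corollary 2.** Suppose that the law is of type (2), and project on a plane containing $\theta_0$. By conditional independence, $\nu_y$ is proportional to $e^{b\langle x,\theta_0\rangle}$ times a fixed measure, with $b=b(y)$. Let $m$ and $Q$ be its mean and covariance form. For uncountably many values of $b$, (12) and (7) give
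$$Q(s)=kR(s)+\frac{\langle m-x_0,s\rangle^2}k,\qquad\kappa_3(s)=Q(s)L(s),\qquad L(s)=\frac2k\langle m-x_0,s\rangle .$$
Differentiate the first identity at a non-isolated value of $b$. Under tilting, $\partial_b\langle m,s\rangle=Q(\theta_0,s)$ and $\partial_bQ(s)=\frac13\partial_{\theta_0}\kappa_3(s)$, where $Q(\cdot,\cdot)$ is the polar form. This yields
$$L(s)\,Q(\theta_0,s)=Q(s)\,L(\theta_0).$$
Taking $s\ne0$ with $Q(\theta_0,s)=0$ gives $\langle m-x_0,\theta_0\rangle=0$. This holds at uncountably many values of $b$, although $\langle m,\theta_0\rangle$ is strictly increasing in $b$, a contradiction. ∎

**Proof of Proposition 1.** Project $X$ on a plane, and suppose that the link is strictly monotone along all but finitely many of its directions. As $y$ increases to the right endpoint of $Y$, we have $\Lambda_\theta(y)\to\infty$. Along those directions, $\mu_y^\theta$ therefore tends to a point mass at an end of the support of $\langle X,\theta\rangle$. Two such directions show that $\mu_y$ tends to a point mass at some $w$.

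It follows that $\langle X-w,\theta\rangle$ has constant sign along all but finitely many directions. By (H2), the support contains points $x,x'$ with $x-w$ and $x'-w$ linearly independent. Then $\langle x-w,\theta\rangle>0>\langle x'-w,\theta\rangle$ on a nonempty open set of $\theta$, a contradiction.

So every plane has infinitely many directions with a constant link. On each plane, $\mu_y$ and the law of $X$ then have the same moments, and hence coincide. Thus $\mu_y$ is the law of $X$ for every $y$ with $\mathbb P(Y>y)>0$, which is independence. ∎
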